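# ON THE HOMOGENEOUS FRICTION LAWS THAT MAKE A SECOND ORDER CONVEX SYSTEM CONVERGE IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $u''+g(u')+\nabla\Phi(u)=0$ in an infinite dimensional real Hilbert space. The friction law $g$ is Lipschitz, strongly monotone, and positively homogeneous of degree one. We find all such laws for which the trajectories converge weakly for every convex $C^1$ potential $\Phi$ having a minimizer. They are exactly the laws $g(v)=\lambda(v)\Gamma v$, where $\Gamma$ is a self-adjoint elliptic operator and $\lambda$ is a positive scalar function. For every other law in the class, some smooth convex potential with minimizers has an unbounded trajectory, and some smooth coercive convex potential has a trajectory with two distinct strong limit points. In particular, a linear damping in this class must be self-adjoint, and a dissipation potential must be quadratic. The counterexamples carry over to the implicit discretization, with or without inertia.

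**Key words.** dissipative system, nonlinear damping, anisotropic damping, gyroscopic force, weak convergence, convexity, proximal method

**AMS subject classifications.** 34G20, 34D05, 46C15, 90C25

## 1. Introduction

Let $H$ be a real Hilbert space and consider the system

$$u''+g(u')+\nabla\Phi(u)=0, \tag{1.1}$$

where $\Phi:H\to\mathbb R$ is convex and differentiable and $g:H\to H$ is a *friction law*. Alvarez [1] treated the case $g(v)=\Gamma v$, with $\Gamma$ bounded, self-adjoint, and elliptic. He proved that every trajectory converges weakly to a minimizer of $\Phi$ whenever there is one. This is the second order counterpart of Bruck's theorem on steepest descent [10]. He also argued that an efficient damping should vary with the direction, and proposed the study of nonlinear dampings. This raises a basic question: which friction laws can be used without losing convergence?

Most later results for general convex potentials keep the friction parallel to the velocity. This is the case for time-dependent coefficients [11], including the coefficient $\alpha/t$ with $\alpha>3$ [4] or $\alpha=3$ [8, 14]. Convergence is also known with Hessian-driven damping [2], and with an additional cocoercive force when the damping is large enough [5]. General nonlinear laws were studied by Haraux and Jendoubi [12] for analytic potentials in finite dimension. Attouch, Boţ, and Csetnek [3] studied frictions deriving from a convex dissipation potential, and obtained convergence under further hypotheses such as strong convexity or the Kurdyka–Łojasiewicz property.

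On the negative side, Baillon [6] showed that steepest descent need not converge strongly. Ohta and Sturm [17] showed that gradient flows lose their contraction property in non-Euclidean normed spaces. The convex examples we know in which even weak convergence fails rely on a friction that is too weak [3, 11, 20] or on a metric that degenerates [7]. One might therefore expect any friction comparable to a linear one to be admissible. We prove that in infinite dimension this is far from true.

We answer the question completely for laws that are Lipschitz, strongly monotone, and positively homogeneous of degree one. All of them have the minimizing property $\Phi(u(t))\to\inf\Phi$ when $\Phi$ is bounded from below. However, if $\dim H=\infty$, weak convergence holds for all convex potentials with minimizers if and only if $g$ is one of the laws of [1] multiplied by a scalar function of the velocity. On $\ell^2$, for instance, each of the laws

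$$g(v)=v+\varepsilon(-v_2,v_1,0,\dots),\qquad g(v)=v+\varepsilon([v_1]_+,0,0,\dots) \tag{1.2}$$

admits divergent trajectories, however small $\varepsilon>0$ is.

The mechanism is as follows. The proof in [1] uses the fact that $\langle\Gamma u',u-z\rangle$ is an exact derivative. Without this structure, a loop of size $r$ can increase the squared distance to a minimizer $z$ by a multiple of $r^2$. Convexity restricts the repetition of loops, but a simultaneous motion in new orthogonal directions permits loops of sizes $r_k\sim k^{-1/2}$. Their gains add up like the harmonic series.

Three ingredients of the construction come from earlier work. Turning a vector through many orthogonal directions with little loss of norm is the device behind the examples of Baillon [6] and Hundal [13]. Making a nonlinear map nearly isotropic on a random subspace is Milman's approach to Dvoretzky's theorem [16]. Prescribing points and normals before building the convex function is in the spirit of [7].

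Section 2 contains the characterization. Sufficiency is proved in section 2.1, through an estimate on the oscillation of the velocity. Necessity occupies sections 2.2–2.4, and section 2.5 specializes the result to linear and potential laws. Section 3 deals with the implicit discretization and with the proximal method for non-Hilbertian norms. Section 4 lists some remaining questions.

## 2. Dissipative differential system

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of $H$, of $\mathbb R^N$, and of their product. We assume that there are $0<\gamma\le L$ such that, for all $v,\bar v\in H$ and $t\ge0$,

$$(h_g)\qquad g(tv)=tg(v),\qquad \langle g(v)-g(\bar v),v-\bar v\rangle\ge\gamma|v-\bar v|^2,\qquad |g(v)-g(\bar v)|\le L|v-\bar v|.$$

A continuous strongly monotone map of $H$ into itself is bijective [9]. The inverse $g^{-1}$ is positively homogeneous, $1/\gamma$-Lipschitz, and strongly monotone with constant $\gamma/L^2$.

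Solutions of (1.1) are understood to belong to $C^2([0,\infty[;H)$. A potential is called *smooth* if it is of class $C^\infty$ with bounded Hessian. In that case the Cauchy problem has a unique global solution.

**Theorem 2.1.** *Suppose that $H$ is infinite dimensional and that $(h_g)$ holds. The following statements are equivalent.*

(a) *There are a bounded self-adjoint elliptic operator $\Gamma$ and a function $\lambda:H\to\,]0,\infty[$ such that $g(v)=\lambda(v)\Gamma v$ for all $v$.*

(b) *For every convex $\Phi\in C^1(H;\mathbb R)$ with $\operatorname{Argmin}\Phi\neq\emptyset$, every solution of (1.1) converges weakly to a minimizer.*

(c) *For every smooth convex $\Phi$ with $\operatorname{Argmin}\Phi\ne\emptyset$, every solution is bounded.*

(d) *For every smooth coercive convex $\Phi$, every solution converges weakly.*

*If (a) fails, the counterexample to (d) can be chosen with two distinct strong limit points.*

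Clearly (b) implies (c) and (d). We shall prove that (a) implies (b), in any dimension, and that both (c) and (d) fail when (a) does. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.1. Asymptotic convergence

Let $u$ be a solution, and set $v:=u'$ and $E:=\frac12|v|^2+\Phi(u)$. Then $E'=-\langle g(v),v\rangle\le-\gamma|v|^2$. The first two results do not use (a).

**Proposition 2.2.** *Assume $(h_g)$, and let $\Phi\in C^1(H;\mathbb R)$ be convex and bounded from below. Then $v\in L^2([0,\infty[;H)$, $v(t)\to0$, and $\Phi(u(t))\to\inf\Phi$.*

*Proof.* The energy decreases to a finite limit $E_\infty$, so $v\in L^2$. Hence $\int_0^t|v|=o(\sqrt t)$. Fix $x\in H$ and put $\varphi:=\frac12|u-x|^2$. By convexity,

$$\varphi''\le\tfrac32|v|^2+L|v||u-x|+\Phi(x)-E_\infty .$$

Since $\int_0^t|v||u-x|=o(t)$, we get $\varphi'(t)\le(\Phi(x)-E_\infty)t+o(t)$. As $\varphi\geq0$, this forces $E_\infty\le\Phi(x)$. Thus $E_\infty=\inf\Phi$, which gives both limits. ∎

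For the rest of this subsection we normalize $\inf\Phi=0$.

**Lemma 2.3.** *Under the hypotheses of Proposition 2.2, there are $\kappa,C>0$, depending only on $\gamma$ and $L$, such that for all $T\ge1$*

$$\int_{2T}^\infty\!\int_0^1|v(t+s)-v(t)|^2\,ds\,dt\le CT^{-\kappa}E(T).$$

*Proof.* Let $\tau\ge1$. Combining (1.1), the energy identity, and the convexity inequality between $u(t)$ and $u(t+\tau)$, we obtain

$$\int_0^\tau\!\langle g(v(t+s))-g(v(t)),v(t+s)\rangle ds\le\tfrac12|v(t)|^2-\tfrac12|v(t+\tau)|^2+\langle v'(t),u(t+\tau)-u(t)\rangle. \tag{2.1}$$

Let $\chi$ be the continuous function equal to $0$ on $]-\infty,T]$, affine on $[T,2T]$, and equal to $1$ afterwards. Set $V:=\chi v$ and $G:=g(V)=\chi g(v)$, regarded as elements of $L^2(\mathbb R;H)$. Denote the inner product and norm of this space by $(\cdot,\cdot)$ and $\|\cdot\|_2$, and write $\Delta_sV:=V(\cdot+s)-V$.

Multiply (2.1) by $\chi(t)^2$, integrate in $t$, and integrate the last term by parts. There is no boundary term, because $v(t)\to0$. Since $\int_T^\infty|v|^2\le E(T)/\gamma$, the term containing $\chi'$ is at most $C\tau E(T)/T$. Replacing $\chi(t)$ by $\chi(t+s)$ in front of a factor evaluated at $t+s$ changes the corresponding integral in $t$ by at most $C\min\{s/T,1\}E(T)$. Therefore

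$$\int_0^\tau(\Delta_sG,V(\cdot+s))\,ds\le\tfrac12\|\Delta_\tau V\|_2^2+C\tau\min\{\tau/T,1\}E(T). \tag{2.2}$$

The integrand equals $\frac12(\Delta_sG,\Delta_sV)+K(s)$, where

$$K(s):=\tfrac12\big[(G(\cdot+s),V)-(G,V(\cdot+s))\big].$$

By $(h_g)$ we have $(\Delta_sG,\Delta_sV)\ge\gamma\|\Delta_sV\|_2^2$. Plancherel's theorem gives

$$\Big|\int_0^\tau K\Big|\le\int_{\mathbb R}\frac{1-\cos\zeta\tau}{|\zeta|}|\widehat G||\widehat V|\,d\zeta,\qquad \tfrac12\|\Delta_\tau V\|_2^2=\int_{\mathbb R}(1-\cos\zeta\tau)|\widehat V|^2d\zeta.$$

For $0<\kappa\le1/4$ define

$$M(\zeta):=\int_0^\infty\frac{1-\cos\zeta s}{\max\{s,1\}^{1+\kappa}}ds,\qquad X(V):=\int_{\mathbb R} M|\widehat V|^2=\frac12\int_0^\infty\frac{\|\Delta_sV\|_2^2}{\max\{s,1\}^{1+\kappa}}ds.$$

The last expression shows that $X(V)<\infty$ and $X(G)\le L^2X(V)$. Multiplying (2.2) by $\tau^{-2-\kappa}$ and integrating over $\tau\ge1$, we find

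$$\frac{\gamma}{1+\kappa}X(V)\le\int_{\mathbb R} k(\zeta)\big(|\widehat G||\widehat V|+|\widehat V|^2\big)d\zeta+\frac C\kappa T^{-\kappa}E(T), \tag{2.3}$$

where

$$k(\zeta):=\Big(1+\frac1{|\zeta|}\Big)\int_1^\infty\frac{1-\cos\zeta\tau}{\tau^{2+\kappa}}\,d\tau.$$

Let $S:=\max\{1,1/|\zeta|\}$. The bound $1-\cos x\le\min\{2,x^2/2\}$ gives $k(\zeta)\le6S^{-\kappa}$. An integration by parts gives

$$M(\zeta)\ge\int_S^\infty\frac{1-\cos\zeta s}{s^{1+\kappa}}ds\ge\Big(\frac1\kappa-2\Big)S^{-\kappa}.$$

Hence $k\le12\kappa M$, and the integral in (2.3) is at most $12\kappa(L+1)X(V)$. Choose $\kappa$ so that $12\kappa(L+1)\le\gamma/2$. Then $X(V)\le CT^{-\kappa}E(T)$, and the lemma follows. ∎

*Proof that* (a) *implies* (b). For $v\neq0$ we have $\lambda(v)=\langle g(v),v\rangle/\langle\Gamma v,v\rangle$. Thus $\lambda$ lies between two positive constants, is homogeneous of degree zero, and is Lipschitz on the unit sphere. It follows that

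$$|\lambda(v)^{-1}-\lambda(\bar v)^{-1}|\,|v|\le C|v-\bar v|\qquad\text{for all }v,\bar v\in H.$$

Take a $C^\infty$ probability density $\varrho$ with compact support in $]0,1[$, and set

$$\omega(t):=\int_0^1\frac{\varrho(s)}{\lambda(v(t+s))}ds,\qquad \Omega(t):=\int_0^1|v(t+s)-v(t)|\,ds .$$

The function $\omega$ is $C^1$ and lies between two positive constants. Since $\int\varrho=1$ and $\int\varrho'=0$,

$$\big(|\omega'|+|\omega\lambda(v)-1|\big)|v|\le C\Omega.$$

Fix $z\in\operatorname{Argmin}\Phi$ and define

$$W:=\tfrac12\langle\Gamma(u-z),u-z\rangle+\omega\langle v,u-z\rangle+C_1E.$$

Its derivative is

$$W'=\langle(1-\omega\lambda(v))\Gamma v+\omega'v,u-z\rangle+\omega|v|^2-\omega\langle\nabla\Phi(u),u-z\rangle-C_1\langle g(v),v\rangle.$$

For $C_1$ large enough we therefore have $W\ge c|u-z|^2$ and

$$W'+cE\le C\Omega\sqrt W. \tag{2.4}$$

With the constant of (2.4), let $Y(t):=1+W(0)+C\int_0^t\Omega\sqrt W$. Since $E$ is nonincreasing, $W(t)+ctE(t)\le Y(t)$. In particular $(\sqrt Y)'\le C\Omega$. By Lemma 2.3 and the Cauchy–Schwarz inequality,

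$$\int_{2T}^{4T}\Omega\le CT^{-\kappa/2}\sqrt{TE(T)}\le CT^{-\kappa/2}\sqrt{Y(2T)}. \tag{2.5}$$

Thus $\sqrt{Y(4T)}\le(1+CT^{-\kappa/2})\sqrt{Y(2T)}$. Taking $T=1,2,4,\dots$, we see that $Y$ is bounded. Hence $u$ is bounded, and $\Omega\in L^1$ by (2.5).

Now (2.4) shows that $[W']_+\in L^1$, so $W$ converges. By Proposition 2.2, $\langle\Gamma(u-z),u-z\rangle$ converges for every minimizer $z$, and every weak limit point of $u$ is a minimizer. These are the two hypotheses of Opial's lemma [18] for the inner product $\langle\Gamma\cdot,\cdot\rangle$, and weak convergence follows as in [1]. ∎

### 2.2. The averaged friction law

From now on $\dim H=\infty$. For each $k\geq1$ fix a $k$-dimensional subspace $H_k\subset H$, and let $\sigma_k$ be the uniform probability on its unit sphere. Taking limits along a fixed free ultrafilter on $\mathbb N$, the first one in the weak topology, define for $\xi\in H$

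$$A(\xi):=\lim_k\int g(\xi+\theta)\,d\sigma_k(\theta),\qquad B(\xi):=\lim_k\int\langle g(\xi+\theta),\theta\rangle\,d\sigma_k(\theta).$$

Both maps are $L$-Lipschitz. Since $\int\theta\,d\sigma_k=0$, hypothesis $(h_g)$ gives

$$\gamma\le B(\xi)\le L,\qquad|A(\xi)-g(\xi)|\le L. \tag{2.6}$$

Hence $a:=A/B$ is Lipschitz on bounded sets. For $D=(\xi,\eta)\in H\times\mathbb R^N$ with $\eta\ne0$, put

$$\nu(D):=\big(a(\xi/|\eta|),\ \eta/|\eta|\big).$$

Finitely many strict inequalities for $\nu$ can be transferred to $g$.

**Lemma 2.4.** *Consider finitely many pairs $D=(\xi,\eta)$, $P=(x,y)$ in $H\times\mathbb R^N$, with $\eta\neq0$ and $\langle\nu(D),P\rangle>0$. Let $F\subset H$ be a finite dimensional subspace. There is a linear map $Q:\mathbb R^N\to F^\perp$, with $\frac12|y|\le|Qy|\le|y|$ for all $y$, such that*

$$\langle g(\xi+Q\eta),x+Qy\rangle>0\quad\text{for each of the pairs.}$$

*Proof.* Let $Q_k$ be a uniformly distributed linear isometry of $\mathbb R^N$ into $H_k$. Consider one pair. By homogeneity we may assume $|\eta|=1$, so that $\theta:=Q_k\eta$ has law $\sigma_k$. Writing $y=\langle\eta,y\rangle\eta+y^\perp$, we have

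$$\langle g(\xi+\theta),x+Q_ky\rangle=\langle g(\xi+\theta),x+\langle\eta,y\rangle\theta\rangle+\langle g(\xi+\theta),Q_ky^\perp\rangle.$$

The first term is a Lipschitz function of $\theta$, with a constant independent of $k$. By the Poincaré inequality, a $1$-Lipschitz function on the unit sphere of $\mathbb R^k$ has variance at most $1/(k-1)$ [15]. So this term has variance $O(1/k)$. Along the ultrafilter its mean tends to $B(\xi)\langle\nu(D),P\rangle>0$.

Given $\theta$, the vector $Q_ky^\perp$ is uniform on a sphere of $H_k\cap\theta^\perp$. Hence the second term has second moment $O(1/k)$. The same is true of the operator norm of $\operatorname{proj}_FQ_k$. By Chebyshev's inequality, for a suitable large $k$ the map $Q:=Q_k-\operatorname{proj}_FQ_k$ has all the required properties with positive probability. ∎

**Lemma 2.5.** *Suppose that (a) fails. There are points $X_0,\dots,X_\ell=X_0$ of $H$ and numbers $\tau_1,\dots,\tau_\ell>0$ such that, with $\xi_i:=(X_i-X_{i-1})/\tau_i$,*

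$$\delta_0:=-\sum_{i=1}^\ell\big(2\tau_i\langle a(\xi_i),X_i\rangle+\tau_i^2\big)>0.$$

*Moreover, either $a(0)=0$ or all the $X_i$ equal $-a(0)$.*

*Proof.* If $a(0)\ne0$, take $\ell=1$, $X_0=X_1=-a(0)$, and $\tau_1=|a(0)|^2$.

Suppose that $a(0)=0$ and that no closed polygon has $\delta_0>0$. If every edge of a closed polygon, together with its duration $\tau_i$, is cut into $k$ equal parts, the resulting value of $\delta_0$ tends to $-I$ as $k\to\infty$, where

$$I:=\sum_i\tau_i\langle a(\xi_i),X_i+X_{i-1}\rangle.$$

Thus $I\ge0$ for every closed polygon. Translating the polygon by an arbitrary vector, we deduce that $\sum\tau_ia(\xi_i)=0$ whenever $\tau_i>0$ and $\sum\tau_i\xi_i=0$. Applied with two and three terms, this shows that $a$ is odd, positively homogeneous, and additive. So $a$ is a bounded linear operator $\Gamma$.

For the triangle with vertices $0,x,y$ we have $I=\langle\Gamma y,x\rangle-\langle\Gamma x,y\rangle$. This is nonnegative for all $x,y$, so $\Gamma$ is self-adjoint. Finally, (2.6) gives $|B(tv)\Gamma v-g(v)|\le L/t$. Letting $t\to\infty$ along a subsequence, we get $g(v)=\lambda(v)\Gamma v$ with $\lambda(v)\in[\gamma,L]$. Then $\Gamma$ is elliptic and (a) holds, a contradiction. ∎

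### 2.3. A divergent polygonal line

In this subsection and the next we assume that (a) fails. A constant force $g(d)$ sustains the velocity $d$. We look for a polygonal line along which each of these forces points towards all the later vertices.

**Proposition 2.6.** *There are a sequence $p_0=0,p_1,\dots$ in $H$ with steps $d_i:=p_i-p_{i-1}\neq0$, a point $z$, and numbers $\mu_i>0$ such that, with $n_i:=g(d_i)/|g(d_i)|$,*

$$\langle n_i,p-p_i\rangle\ge\mu_i\qquad\text{for all }i\geq1\text{ and }p\in\{p_j:j>i\}\cup\{z\}, \tag{2.7}$$

*and $\{p_j\}$ has two distinct strong limit points. The sequence can be chosen bounded, and it can also be chosen unbounded.*

We first work with the averaged law. Consider a finite sequence $P_0,\dots,P_n$ in $H\times\mathbb R^N$ whose steps have nonzero second components. We call it a *chain with target set $Z$* if

$$\langle\nu(P_i-P_{i-1}),P-P_i\rangle\ge0\qquad\text{for }1\le i\le n\text{ and }P\in\{P_j:j>i\}\cup Z. \tag{2.8}$$

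This notion is invariant under dilations. Fix a polygon as in Lemma 2.5, and a unit vector $w\in H$ orthogonal to $a(0)$, $a(-X_0)$, and $a(\xi_1),\dots,a(\xi_\ell)$.

**Lemma 2.7.** *Given $\rho>0$ and $R>1$, there are an integer $N$ and a chain $(x^0,y^0),\dots,(x^n,y^n)$ in $H\times\mathbb R^N$, with target set $\mathbb Rw\times[0,\infty[\,y^n$, such that $|y^0|=1$, $|y^n|\ge R$, and for all $i$*

$$|x^i|\le\rho,\qquad|y^i|\le R+1,\qquad\langle y^0,y^i\rangle\ge0,\qquad\langle a(0),x^0\rangle\le\langle a(0),x^i\rangle\le0.$$

*Proof. The first component.* Let $r_k:=\varepsilon/\sqrt k$ for $k\ge k_0$. The $k$th *round* consists of $\ell+1$ moves. The first $\ell$ follow the polygon $r_kX_0,\dots,r_kX_\ell$, with durations $r_k\tau_i$. The last goes from $r_kX_0$ to $r_{k+1}X_0$, with duration $r_k-r_{k+1}$. The velocities are thus $\xi_1,\dots,\xi_\ell,-X_0$.

Number all the moves consecutively by $j>j_0:=(\ell+1)k_0$. Let $x_j$ be the endpoint of move $j$, let $t_j$ be its duration, and let $a_j$ be the value of $a$ at its velocity. Put $x_{j_0}:=r_{k_0}X_0$. We fix $\varepsilon>0$, independently of $k_0$, so small that

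$$t_j\le\frac1{20\sqrt j},\qquad|\langle a_i,x_j\rangle|\le\frac1{20\sqrt j}\qquad\text{for all }i,j>j_0. \tag{2.9}$$

By the last assertion of Lemma 2.5, the sequence $\langle a(0),x_j\rangle$ is nonpositive and nondecreasing.

Set $\Delta_j:=-2t_j\langle a_j,x_j\rangle-t_j^2$. Then $\Delta_j=O(1/j)$, and the sum of the $\Delta_j$ over round $k$ is $\delta_0\varepsilon^2/k+O(k^{-2})$. We take $k_0\ge2$ so large that $|x_j|\le\rho$ for all $j$ and all the partial sums of $\sum_{j>j_0}\Delta_j$ are at least $-1/4$. These sums tend to $+\infty$.

*The second component.* Let $f_1,f_2,\dots$ be orthonormal vectors; only finitely many will be used. Define

$$e_j:=\frac{f_1+\dots+f_j}{\sqrt j}=\cos\theta_j\,e_{j-1}+\sin\theta_j\,f_j,\qquad\sin\theta_j=\frac1{\sqrt j}.$$

The chain starts at $(x_{j_0},e_{j_0})$, and we put $R_{j_0}:=1$. Stage $j$ leads from $(x_{j-1},R_{j-1}e_{j-1})$ to a point $(x_j,R_je_j)$, while the second component stays in the plane $\Pi_j:=\operatorname{span}\{e_{j-1},f_j\}$. We shall maintain

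$$R_j^2\ge R_{j-1}^2+\Delta_j-2^{-j}.$$

By the choice of $k_0$, this keeps the norms of all second components above $1/2$ and makes $R_j$ tend to infinity.

Stage $j$ begins with a *driving step*. Put

$$\beta_j:=-\frac{\langle a_j,x_j\rangle+t_j}{R_{j-1}},\qquad b_j:=\beta_je_{j-1}+\sqrt{1-\beta_j^2}\,f_j,\qquad y_j^*:=R_{j-1}e_{j-1}+t_jb_j,$$

and move to $(x_j,y_j^*)$. By (2.9), $|\beta_j|\le1/(5\sqrt j)$. This step has $\nu=(a_j,b_j)$, and

$$\langle a_j,x_j\rangle+\langle b_j,y_j^*\rangle=0,\qquad|y_j^*|^2=R_{j-1}^2+\Delta_j,\qquad\langle b_j,e_j\rangle\ge\frac1{2\sqrt j}. \tag{2.10}$$

Both coordinates of $y_j^*$ in the basis $e_{j-1},f_j$ are positive, and $\langle y^*_j,f_j\rangle/|y_j^*|\le2t_j<\sin\theta_j$. Hence the ray through $y_j^*$ lies strictly between those through $e_{j-1}$ and $e_j$.

The stage ends with *turning steps*, during which $x_j$ stays fixed. Divide the angle between $y_j^*$ and $e_j$ into equal parts, and project orthogonally onto the successive rays. With $M$ parts and total angle $\vartheta$, the norm is multiplied by $\cos^M(\vartheta/M)$, which tends to $1$. We choose $M$ so that the squared norm decreases by at most $2^{-j}$.

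We stop after the first stage for which $R_j\ge R$. The stated bounds are then clear, and it remains to check (2.8).

*The chain inequalities.* A point produced at stage $l>j$ has the form $(x_l,y)$, with $y$ in the sector between $e_{l-1}$ and $e_l$. The projection of $y$ onto $\Pi_j$ is $\langle y,e_j\rangle e_j$, and

$$\langle y,e_j\rangle=\langle y,e_{l-1}\rangle\sqrt{\frac j{l-1}}\ge|y|\sqrt{\frac jl}\ge\frac12\sqrt{\frac jl}. \tag{2.11}$$

A turning step of stage $j$ has $\nu=(a(0),b)$. Here $b\in\Pi_j$ is orthogonal to the ray just reached and points in the direction of rotation. Thus $\langle b,y\rangle\ge0$ for every later point or target $(x,y)$. We also have $\langle a(0),x-x_j\rangle\ge0$, and (2.8) follows.

For the driving step of stage $j$, (2.10) reduces (2.8) to

$$\langle a_j,x\rangle+\langle b_j,y\rangle\ge0.$$

At a later point of stage $j$, the left side equals $\langle b_j,y-y_j^*\rangle$. This is nonnegative because $b_j$ and all the turning directions make angles smaller than $\pi/4$ with $f_j$. At a point of stage $l>j$, (2.9)–(2.11) give

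$$\langle b_j,y\rangle\ge\frac1{4\sqrt l}\ge|\langle a_j,x_l\rangle|.$$

At a target, $\langle a_j,x\rangle=0$ and $\langle b_j,y\rangle\ge0$. ∎

*Proof of Proposition 2.6. Step 1: An excursion.* Let $0<s\le1$, $0<\rho<1$, $\bar w=\pm w$, and

$$R\ge\bar R:=2+\sup_{|\xi|\le2}|a(\xi)|.$$

Apply Lemma 2.7 with $R/s$ in place of $R$, and dilate the chain by $s$. Keeping the notation, we now have $|y^0|=s$, and the other conclusions of the lemma hold as stated. Let $\hat y:=y^n/|y^n|$, and enlarge $\mathbb R^N$ by a new orthogonal unit vector $e$. Given $\bar x\in H$, consider the sequence

$$(\bar x,3se),\ (x^0,2se),\ (x^0,se+y^0),\ (x^0,y^0),\dots,(x^n,y^n),\ (\bar w,y^n-\hat y),\ (\bar w,\rho\hat y). \tag{2.12}$$

We claim that there is $\rho(s)\in\,]0,1[$, independent of $R$ and $\bar w$, such that (2.12) is a chain with targets $(0,0)$ and $(\bar w,0)$ whenever $|\bar x|\le\rho(s)$ and $\rho\le\rho(s)$. Let $(x,y)$ denote a later point or a target, so that $|x|\le\rho$ or $x=\bar w$.

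For the first step, the left side of (2.8) is at least

$$s+\langle a((x^0-\bar x)/s),x-x^0\rangle.$$

Since $a$ is continuous and $\langle a(0),w\rangle=0$, the last term tends to zero uniformly as $|\bar x|$ and $\rho$ do. This determines $\rho(s)$.

For the second and third steps, (2.8) follows from $\langle a(0),x-x^0\rangle\ge0$, $\langle y^0,y\rangle\ge0$, and $\langle e,y\rangle=0$. The next $n$ steps are covered by Lemma 2.7. The last two steps have $\nu=(a(\bar w-x^n),-\hat y)$ and $\nu=(a(0),-\hat y)$. They satisfy (2.8) because $R\ge\bar R$ and $\langle a(0),w\rangle=0$, respectively. This proves the claim.

*Step 2: Strict inequalities.* Write (2.12) as $P_0,\dots,P_q$, and add one more coordinate to the second component. Give this coordinate the value $-\sum_{l=1}^{q+1-i}\varepsilon^l$ at $P_i$ and the value $0$ at the targets. Step $i$ raises it by $h_i:=\varepsilon^{q+2-i}$, and every later point or target is higher than $P_i$ by at least $h_i/\varepsilon$.

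The old components of $\nu(P_i-P_{i-1})$ change by $O(h_i^2)$, and the new one is at least $ch_i$. So the left side of (2.8) increases by at least $(c/\varepsilon-C)h_i^2$. For small $\varepsilon>0$ all the inequalities become strict, while the points move as little as we wish.

*Step 3: Concatenation in $H$.* Put $s_k:=2^{-k}$ and $w_k:=(-1)^kw$. Suppose that after $k$ excursions we have defined the points $p_i$ and the numbers $\mu_i$ up to an index $i_k$. Suppose also that we have a point $z_k$ with $|p_{i_k}-z_k|\le\rho(s_k)$, and that $z_k$ and $z_k+w_k$ belong to the open set

$$K_k:=\{p\in H:\langle n_i,p-p_i\rangle>\mu_i\text{ for }1\le i\le i_k\}.$$

Initially $i_0=0$, $p_0=z_0=0$, and $K_0=H$.

Apply Steps 1 and 2 with $s=s_k$, $\bar w=w_k$, $\bar x=p_{i_k}-z_k$, and any $R\ge\bar R$. Choose $\rho\le\min\{\rho(s_k),\rho(s_{k+1})/2\}$ so small that the closed ball of center $z_k$ and radius $\rho$ lies in $K_k$. In Step 2, move the points by less than $\min\{\rho,s_k\}$. The second component $\bar y$ of the initial point then satisfies $|\bar y|\le4s_k$.

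Lemma 2.4, applied to the strict inequalities (2.8) with $F:=\operatorname{span}\{n_i:i\le i_k\}$, provides a map $Q$. Send the chain into $H$ by

$$(x,y)\mapsto z_k+x+Q(y-\bar y).$$

The initial point goes to $p_{i_k}$, and we append the images of the other points to the sequence. The two targets go to

$$z_{k+1}:=z_k+w_k-Q\bar y\qquad\text{and}\qquad z_{k+1}+w_{k+1}.$$

Since $Q$ takes its values in $F^\perp$, the new points and both targets lie in $K_k$. For each new index $i$, the quantity $\langle n_i,p-p_i\rangle$ is positive at the later new points and at both targets. We choose $\mu_i>0$ below these finitely many values. The last point is within $2\rho\le\rho(s_{k+1})$ of $z_{k+1}$, so the induction continues.

As $|z_{k+1}-z_k-w_k|\le4s_k$, there is $z$ such that $z_{2k}\to z$ and $z_{2k+1}\to z+w$. Then (2.7) holds. Taking the successive values of $\rho$ to tend to zero, we make $z$ and $z+w$ strong limit points of $\{p_j\}$. Finally, the points of excursion $k$ are within $R+7$ of $z_k$, and one of them is at distance at least $R/2-3$. The sequence is bounded if we always take $R=\bar R$, and unbounded if we take $R=\bar R+k$. ∎

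### 2.4. Construction of the potential

Fix $\phi\in C^\infty(\mathbb R)$ with $\phi=0$ on $]-\infty,0]$, $0<\phi''\le1$ on $]0,\infty[$, and $\phi''=1$ on $[1,\infty[$. Our potential will be a sum of penalties built from $\phi$, one for each edge of the polygonal line. Their weights decrease so fast that they act one after another. The next lemma describes the passage along one edge.

**Lemma 2.8.** *There are $\varepsilon_0,C>0$, depending only on $\gamma$ and $L$, with the following property. Let $q,\bar c\in H$, $d\ne0$, and $n:=g(d)/|g(d)|$. Let $\bar n$ be a unit vector, and set*

$$s(x):=\langle n,q+d-x\rangle,\qquad\bar s(x):=\langle\bar n,\bar c-x\rangle.$$

*Assume $\langle\bar n,d\rangle\ge0$ and $\bar s(q)\le0$. Let $u$ solve (1.1) for the potential $\varepsilon\phi(s)+\bar\varepsilon\phi(\bar s)$, where $0<\varepsilon\le\varepsilon_0$ and $0\le\bar\varepsilon\le\varepsilon_0$, and suppose that $|u(0)-q|+|u'(0)|\le\delta$.*

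*Then $u'\in L^1$, the trajectory stays within $C(\delta+\varepsilon|d|)$ of the segment $[q,q+d]$, and its limit $q^+$ satisfies*

$$|q^+-q-d|\le C(\delta+\varepsilon|d|),\qquad s(q^+)\le0.$$

*Proof.* The force along the trajectory is $f:=\alpha\bar n+\beta n$, where $\alpha:=\bar\varepsilon\phi'(\bar s(u))$ and $\beta:=\varepsilon\phi'(s(u))$. Set $e:=|u'-g^{-1}(f)|$. Since $u''=f-g(u')$, hypothesis $(h_g)$ gives $e'\le-\gamma e+|f'|/\gamma$ almost everywhere. Hence, for every $T>0$,

$$I:=\int_0^Te\le C\Big(|u'(0)|+|f(0)|+\int_0^T|f'|\Big). \tag{2.13}$$

The differential equation will not be used again in this proof.

The vector $\hat d:=g^{-1}(n)$ is a positive multiple of $d$. By the strong monotonicity of $g^{-1}$,

$$\langle\bar n,g^{-1}(f)\rangle\ge c\alpha+\beta\langle\bar n,\hat d\rangle\ge c\alpha.$$

Thus $\frac d{dt}[\bar s(u)]_+\le-c\alpha+e$ almost everywhere. The function $[\bar s(u)]_+$ is nonnegative and initially at most $\delta$, so its variation on $[0,T]$ is at most $\delta+2I$. We obtain

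$$c\int_0^T\alpha\le\delta+I,\qquad\int_0^T|\alpha'|\le\bar\varepsilon(\delta+2I).$$

Write $u'=\beta\hat d+r$. Then $|r|\le e+\alpha/\gamma$, so $J:=\int_0^T|r|\le C(\delta+I)$. Moreover,

$$\frac d{dt}s(u)=-\beta\langle n,\hat d\rangle-\langle n,r\rangle,\qquad\langle n,\hat d\rangle\ge c. \tag{2.14}$$

The same argument as above now gives

$$c\int_0^T\beta\le|d|+\delta+J,\qquad\int_0^T|\beta'|\le\varepsilon(|d|+\delta+2J).$$

Also $|f(0)|\le\bar\varepsilon\delta+\varepsilon(|d|+\delta)$. Substituting in (2.13), we find $I\le C(\delta+\varepsilon|d|)+C\varepsilon_0I$. If $\varepsilon_0$ is small, then $I+J\le C(\delta+\varepsilon|d|)$ for all $T$, and we may let $T\to\infty$.

It follows that $\beta$ and $u'$ are integrable. So $u$ has a limit $q^+$, and $s(q^+)\le0$. Since $\beta=0$ wherever $s(u)\le0$, (2.14) also gives $s(q^+)\ge-\delta-J$.

Finally, $|u(t)-q-b(t)d|\le\delta+J$ for a nondecreasing function $b$ with $b(0)=0$. Evaluating $s$ at the limit, we get $|1-b(\infty)|\langle n,d\rangle\le2(\delta+J)$. As $\langle n,d\rangle\ge(\gamma/L)|d|$, the conclusions follow. ∎

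*End of the proof of Theorem 2.1.* Take a sequence from Proposition 2.6. Put $\eta_j:=2^{-j-1}\min\{1,\mu_1,\dots,\mu_j\}$, so that $\sum_{l\ge i}\eta_l\le\mu_i/2$. We shall define points $q_j$, weights $\varepsilon_j>0$, and times $T_j\geq T_{j-1}+1$. Set

$$c_j:=q_{j-1}+d_j,\qquad s_j(x):=\langle n_j,c_j-x\rangle,\qquad\Phi_j:=\sum_{i=1}^j\varepsilon_i\phi(s_i).$$

Let $u^j$ be the solution for $\Phi_j$ that starts at rest from the origin. We begin with $q_0=0$, $T_0=0$, $\Phi_0=0$, and $u^0\equiv0$, and require the following for $j\geq1$.

1. The function $u^j$ has an integrable derivative, and its limit $q_j$ satisfies $|q_j-c_j|\le\eta_j$ and $s_j(q_j)\le0$.
2. The distance between $u^j$ and $u^{j-1}$ in $C^1([0,T_j];H)$ is at most $\eta_j$, and $|u^j(T_j)-q_{j-1}|\le\eta_j$.
3. On $[T_j,\infty[$, the function $u^j$ stays within $\eta_j$ of the segment $[q_{j-1},c_j]$.

Suppose this has been done up to $j-1$. By construction,

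$$q_{i-1}-p_{i-1}=c_i-p_i=\sum_{l<i}(q_l-c_l)\qquad\text{for }i\le j. \tag{2.15}$$

Together with (2.7), this shows that $s_i\le-\mu_i/2$ on $[q_{j-1},c_j]$ for every $i\le j-2$.

Choose $0<\delta\le\eta_j$ with $2C\delta\le\eta_j$, where $C$ is the constant of Lemma 2.8. Then choose $T_j\ge T_{j-1}+1$ such that

$$|u^{j-1}(T_j)-q_{j-1}|+|(u^{j-1})'(T_j)|<\delta.$$

By continuous dependence on $[0,T_j]$, property 2 and the same inequality for $u^j$ hold when $\varepsilon_j$ is small. We also impose $\varepsilon_j|d_j|\le\delta$ and $\varepsilon_j(1+|c_j|)^2\le2^{-j}\varepsilon_0$.

From time $T_j$ on, consider the solution with the same Cauchy data as $u^j$, but with only the last two terms of $\Phi_j$. Lemma 2.8 applies, because $\langle n_{j-1},d_j\rangle>0$ and $s_{j-1}(q_{j-1})\le0$. (For $j=1$, take $\bar\varepsilon=0$, $\bar n=n_1$, and $\bar c=0$.) This solution stays within $\eta_j$ of $[q_{j-1},c_j]$, where the gradients of the other terms vanish. By uniqueness it coincides with $u^j$. This gives properties 1 and 3.

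Now let

$$\Phi:=\sum_{j\geq1}\varepsilon_j\phi(s_j).$$

The series and all its derivatives converge uniformly on bounded sets, and the Hessian is bounded by $\sum\varepsilon_j$. Thus $\Phi$ is smooth, convex, and nonnegative. Put $\bar e:=\sum_l(q_l-c_l)$. By (2.7) and (2.15), $s_i(z+\bar e)\le0$ for all $i$, so $z+\bar e$ minimizes $\Phi$.

By property 2, the functions $u^j$ converge in $C^1$ on bounded intervals to a solution $u$ of (1.1). On $[T_j,T_{j+1}]$ it stays within distance $1$ of $[q_{j-1},c_j]$, and

$$u(T_{j+1})-p_j\to\bar e.$$

If $\{p_j\}$ is unbounded, so is $u$, and (c) fails. If $\{p_j\}$ is bounded, then $u$ is bounded and has two distinct strong limit points. Adding $\phi(|x|-R)$ to $\Phi$, with $R>\sup|u|$, gives a smooth coercive convex potential for which $u$ is still a solution. So (d) fails. ∎

### 2.5. Linear and potential damping

The usual friction laws of mechanics combine a dissipation potential with a gyroscopic term. In this family the scalar factor in (a) has to be constant.

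**Corollary 2.9.** *Let $\dim H=\infty$, and let $g=\nabla\psi+J$ satisfy $(h_g)$, where $\psi\in C^1(H;\mathbb R)$, $\psi(0)=0$, and $J$ is a bounded skew-adjoint operator. Then each of (b), (c), and (d) holds if and only if $J=0$ and $\psi$ is a quadratic form. In particular, a bounded elliptic linear damping has these properties if and only if it is self-adjoint.*

*Proof.* If $J=0$ and $\psi$ is quadratic, then (a) holds. Conversely, assume (a). Let $x,y$ be orthonormal for $\langle\Gamma\cdot,\cdot\rangle$, and set $v(t):=x\cos t+y\sin t$. Then

$$0=\langle g(v),v'\rangle=\frac d{dt}\psi(v)+\langle Jx,y\rangle.$$

Integration over a period gives $\langle Jx,y\rangle=0$. Since also $\langle Jx,x\rangle=0$, we get $J=0$. Hence $\psi$ is constant on the ellipsoid $\langle\Gamma v,v\rangle=1$. Being positively homogeneous of degree two, it is a multiple of $\langle\Gamma v,v\rangle$. ∎

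Thus the self-adjointness assumed in [1, Theorem 2.6] is necessary in infinite dimension. The corollary applies to both laws in (1.2).

*Remark 1.* Condition (a) does include nonlinear laws. An example is $g(v)=(1+\varepsilon\langle v,e\rangle/|v|)\Gamma v$, with $g(0)=0$, $|e|=1$, and $\varepsilon>0$ small.

*Remark 2.* Self-adjointness is not sufficient if the operator may depend on time. Write the first law in (1.2) as $I+\varepsilon J$, and take one of its divergent trajectories. Let $b:=u'/|u'|$, with $b:=0$ where $u'=0$. The operators

$$\Gamma(t)x:=x+\varepsilon\big(\langle b,x\rangle Jb+\langle Jb,x\rangle b\big)$$

are self-adjoint, measurable in $t$, and within $\varepsilon$ of the identity. The same trajectory solves $u''+\Gamma(t)u'+\nabla\Phi(u)=0$.

## 3. Discrete approximation method

### 3.1. Implicit iterative scheme

Fix a step size $h>0$ and a mass $m\ge0$, and consider

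$$m\,\frac{u_{k+1}-2u_k+u_{k-1}}{h^2}+g\Big(\frac{u_{k+1}-u_k}h\Big)+\nabla\Phi(u_{k+1})=0. \tag{3.1}$$

For $m=1$ and $g(v)=\gamma v$, this is the scheme from which the inertial proximal method of [1] is derived. If $\Phi$ is convex and $C^1$, the left side is continuous and strongly monotone in $u_{k+1}$, so the iterates are uniquely defined.

**Theorem 3.1.** *Suppose that $\dim H=\infty$ and that $(h_g)$ holds.*

(i) *If (a) fails, then for every $h>0$ and $m\ge0$ there is a smooth convex $\Phi$ with minimizers for which the sequence (3.1) starting from $u_{-1}=u_0=0$ is unbounded. There is also a smooth coercive convex $\Phi$ for which it is bounded and has two distinct strong limit points.*

(ii) *If (a) holds and $m=0$, the sequence converges weakly to a minimizer, from every starting point, for every convex $\Phi\in C^1(H;\mathbb R)$ that has one.*

*Proof.* (i) Let $u$ be the piecewise affine curve with $u(kh)=u_k$. At $t=kh$ we interpret $u'$ as the left derivative $v_k:=(u_k-u_{k-1})/h$. For smooth $\Phi$, put

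$$f(t):=-\nabla\Phi(u(t)),\qquad v_k^*:=g^{-1}(f(kh)),\qquad e_k:=|v_k-v_k^*|.$$

The scheme reads

$$m(v_{k+1}-v_k)+h\big(g(v_{k+1})-g(v_{k+1}^*)\big)=0.$$

Taking the inner product with $v_{k+1}-v_{k+1}^*$, we get

$$(m+\gamma h)e_{k+1}\le m|v_k-v_{k+1}^*|\le me_k+\frac m\gamma\int_{kh}^{(k+1)h}|f'|.$$

Moreover, on $]kh,(k+1)h[$,

$$|u'-g^{-1}(f)|\le e_{k+1}+\frac1\gamma\int_{kh}^{(k+1)h}|f'|.$$

Summation yields (2.13) for every $T\in h\mathbb N$, with a constant that also depends on $m$ and $h$. Since (2.13) was the only use of the equation in Lemma 2.8, that lemma holds for the interpolated iterates, with constants depending also on $m$ and $h$.

The rest of section 2.4 used only uniqueness and continuous dependence on the potential over bounded time intervals. Both hold for (3.1), by strong monotonicity and induction on $k$. We may therefore repeat the construction with all the $T_j$ in $h\mathbb N$, replacing the $C^1$ distance by the uniform distance between positions and velocities.

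(ii) The scheme is now the proximal method for the inner product $\langle\Gamma\cdot,\cdot\rangle$, with step sizes $h/\lambda(v_{k+1})$ bounded away from zero. Such a sequence converges weakly to a minimizer whenever one exists [19, Theorem 1]. ∎

### 3.2. The proximal method for an equivalent norm

Let $\|\cdot\|$ be an equivalent norm on $H$ such that $\psi:=\frac12\|\cdot\|^2$ is strongly convex and has a Lipschitz gradient. Then $g:=\nabla\psi$ satisfies $(h_g)$. With $m=0$, (3.1) is the optimality condition for

$$u_{k+1}=\operatorname{argmin}\Big\{\Phi(x)+\frac1{2h}\|x-u_k\|^2:x\in H\Big\}. \tag{3.2}$$

Theorem 3.1 and Corollary 2.9 give the following result.

**Corollary 3.2.** *Let $\dim H=\infty$, let $h>0$, and let $\|\cdot\|$ be as above. The sequences (3.2) converge weakly for all starting points and all smooth convex $\Phi$ with minimizers if and only if $\|\cdot\|$ comes from an inner product. The same equivalence holds with boundedness in place of weak convergence.*

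For example, the method can diverge on $\ell^2$ for the norm $(\|v\|_{\ell^2}^2+\varepsilon\|v\|_{\ell^4}^2)^{1/2}$, whatever the value of $\varepsilon>0$.

## 4. Some open problems

Our characterization concerns homogeneous laws. For a law of the form $g(v)=\Gamma v+o(|v|)$ near the origin, with $\Gamma$ self-adjoint and elliptic, it would be useful to know exactly how small the remainder must be for convergence to survive. Strong monotonicity is also used throughout, so anisotropic power laws and the norms of the spaces $L^p$ are not covered.

In the discrete case with $m>0$, we have proved that (a) is necessary but not that it is sufficient. A discrete version of Lemma 2.3 seems to be the natural tool.

Finally, the discussion in [1] suggests a damping operator $\Gamma(u)$ that depends on the position. If $\Gamma(u)$ is the Hessian of a function, then $\langle\Gamma(u)u',u-z\rangle$ is still an exact derivative. We do not know a necessary and sufficient condition on the field $\Gamma(\cdot)$ for boundedness or for weak convergence of the trajectories.

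## References

[1] F. Alvarez, *On the minimizing property of a second order dissipative system in Hilbert spaces*, SIAM J. Control Optim., 38 (2000), pp. 1102–1119.

[2] F. Alvarez, H. Attouch, J. Bolte, and P. Redont, *A second-order gradient-like dissipative dynamical system with Hessian-driven damping*, J. Math. Pures Appl., 81 (2002), pp. 747–779.

[3] H. Attouch, R. I. Boţ, and E. R. Csetnek, *Fast optimization via inertial dynamics with closed-loop damping*, J. Eur. Math. Soc., 25 (2023), pp. 1985–2056.

[4] H. Attouch, Z. Chbani, J. Peypouquet, and P. Redont, *Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity*, Math. Program., 168 (2018), pp. 123–175.

[5] H. Attouch and P.-E. Maingé, *Asymptotic behavior of second-order dissipative evolution equations combining potential with non-potential effects*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 836–857.

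[6] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal., 28 (1978), pp. 369–376.

[7] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program., 195 (2022), pp. 553–603.

[8] R. I. Boţ, J. Fadili, and D.-K. Nguyen, *The iterates of Nesterov's accelerated algorithm converge in the critical regimes*, preprint, arXiv:2510.22715, 2025.

[9] H. Brezis, *Opérateurs Maximaux Monotones*, North-Holland, Amsterdam, 1973.

[10] R. E. Bruck, *Asymptotic convergence of nonlinear contraction semigroups in Hilbert space*, J. Funct. Anal., 18 (1975), pp. 15–26.

[11] A. Cabot, H. Engler, and S. Gadat, *On the long time behavior of second order differential equations with asymptotically small dissipation*, Trans. Amer. Math. Soc., 361 (2009), pp. 5983–6017.

[12] A. Haraux and M. A. Jendoubi, *Convergence of solutions of second-order gradient-like systems with analytic nonlinearities*, J. Differential Equations, 144 (1998), pp. 313–320.

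[13] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., 57 (2004), pp. 35–61.

[14] U. Jang and E. K. Ryu, *Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof*, preprint, arXiv:2510.23513, 2025.

[15] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, Providence, RI, 2001.

[16] V. D. Milman, *A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies*, Funct. Anal. Appl., 5 (1971), pp. 288–295.

[17] S. Ohta and K.-T. Sturm, *Non-contraction of heat flow on Minkowski spaces*, Arch. Ration. Mech. Anal., 204 (2012), pp. 917–944.

[18] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., 73 (1967), pp. 591–597.

[19] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.

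[20] *Nonconvergent Nesterov trajectories for smooth convex objectives*, preprint, arXiv:2612.36924, 2026.
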